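# Estimating the Average Derivative under a Bounded Density: the Exact Minimax Rate for Smoothness up to Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the average derivative $\delta=E(D[m(\mathbf X)])$ from $T$ independent observations. The density of $\mathbf X\in[0,1]^l$ is only assumed to be bounded above by a constant $C>1$, the errors have bounded conditional variance, and $m$ has a bounded Lipschitz gradient. Banerjee (2002) stated that an average of local least squares slopes is $\sqrt T$-asymptotically normal in this setting. We show that this statement is incorrect, and that the minimax root mean squared error has the exact order
$$T^{-1/4}\quad(l\le4),\qquad\qquad T^{-1/l}(\log T)^{-2+1/l}\quad(l\ge5).$$
We also obtain the exact order for Hölder gradients. A randomised estimator can be uniformly asymptotically normal about $\delta$ if and only if its scale is of larger order than the minimax rate. For $l\le3$, under further moment conditions, we give a studentised normal limit at a rate arbitrarily close to the optimal one.

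JEL codes: C13, C14

Keywords: Semi-parametric estimation, Average derivative, Minimax rate, Rough design

# 1 Introduction

Consider independent, identically distributed observations from the regression
$$Y_t=m(\mathbf X_t)+u_t,\qquad E(u_t\mid\mathbf X_t)=0,\qquad t=1,\dots,T,$$
where $\mathbf X_t\in[0,1]^l$ has an unknown density $f$. The parameter of interest is the average derivative
$$\delta=\int D[m(\mathbf x)]f(\mathbf x)\,d\mathbf x .$$
It is the mean marginal effect of the regressors, and in an index model it is proportional to the index coefficients (Härdle and Stoker, 1989).

The classical $\sqrt T$ theory integrates by parts and needs a smooth $f$. Banerjee (2002) asked what can be done when $f$ is merely bounded and $m$ has bounded second derivatives. His Theorem 1 asserts that $\sqrt T$-normality survives. It does not (Proposition 1 below), so the attainable precision under his assumptions remains to be found.

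We determine it up to constants, in every dimension. Let $D[m]$ be bounded and Hölder continuous with exponent $\alpha\in(0,1]$, and put $s=1+\alpha$. Banerjee's case is $\alpha=1$. With bounded density and bounded conditional error variance, the minimax rate is
$$
r_T=\begin{cases}T^{-\alpha/(2s)},& l\le 2s,\\[2pt] T^{-\alpha/l}(\log T)^{-2+\alpha/l},& l>2s.\end{cases}\tag{1}
$$
The same sequence determines which normalisations admit a uniform, centred normal limit.

# 2 Method of Estimation

Härdle and Stoker (1989) estimate $\delta$ through the score $-D[f]/f$. Powell, Stock and Stoker (1989) treat a density-weighted version, and Newey and Stoker (1993) derive efficiency bounds. Banerjee (2002) avoids the score: he divides the cube into equal bins and averages the least squares slopes, weighted by the bin frequencies.

We keep the averaging of local slopes and make two changes.

First, a bounded density may leave a bin almost empty, or concentrate its mass near a hyperplane. No single bin size suits all such designs. We therefore pass through bins of many sizes, and at each point use the first bin in which a sufficiently thick simplex of observations is found.

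Second, we replace the indicator that a region contains an observation by a signed function of its count. In expectation, this detects regions that are too light to be occupied in a typical sample. Weights of this kind come from the estimation of unseen species and support size (Orlitsky, Suresh and Wu, 2016; Wu and Yang, 2019). They produce the logarithmic factor in (1).

Let $C$ be the upper bound on $f$, and put $d=\max(l,2)$. If $l=1$, we attach an independent $U[0,1]$ regressor to each observation and report only the first coordinate of the estimate.

**Weights.** For odd $k$, let $\Psi_k$ be the Fejér polynomial of degree $k-1$, defined by
$$\Psi_k(\sin^2\vartheta)=\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}.$$
For $\mu>0$, define $b_0,b_1,\dots$ by $\Psi_k(p/\mu)=\sum_N b_Np^N/N!$. Then $b_0=1$. If $k=1$, then $1-b_N$ is the indicator of $N\ge1$.

**One stage.** A stage has a bin side $H$, a width $w<H$, an intensity $\lambda$ and an odd degree $k$. It uses the weights with
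$$\mu=\min(C\lambda H^d,\,4k),$$
and $d+1$ fresh batches of observations whose sizes are independent Poisson$(\lambda)$ variables. Partition $[0,1]^d$ into cubes of side $H$. In each such bin $Q$, carry out the following steps for $i=0,\dots,d$.

1. Put $B_0=Q$. For $i\ge1$, let $B_i$ consist of the points of $Q$ at distance more than $w$ from the affine hull of $\xi_0,\dots,\xi_{i-1}$.
2. Let $N_i$ be the number of observations of batch $i$ with regressor in $B_i$. If $N_i=0$, stop and put $W_Q=0$ and $\hat\beta_Q=0$.
3. Otherwise choose one of these observations uniformly at random, and call its regressor $\xi_i$.

If all $d+1$ points are found, put $W_Q=\prod_{i=0}^d(1-b_{N_i})$, and let $\hat\beta_Q$ be the slope of the affine function through the chosen observations. We call the stage *plain* if $k=1$ and *signed* otherwise.

**The sequence of stages.** Fix an integer $\Gamma\ge8d$, which also satisfies $\Gamma\ge10d/(d-2s)$ if $d>2s$. Fix an integer $R\ge\max\{(18d)^\Gamma,18^{1/\alpha}\}$.

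Given integers $n$ and $J\ge0$, put $K=3^J$. Let $h=R^{-\bar J}$, where the integer $\bar J$ is determined by
$$K\le nh^d<KR^d,$$
and write $H_j=hR^j$. Our choices will give $\bar J>J$ for large $T$. We use two kinds of stage:

- *ordinary* stage $j$, for $-J<j\le\bar J$, with $(H,w)=(H_j,H_{j-1})$;
- *thin* stage $i$, for $1\le i\le\bar J/\Gamma$, with $(H,w)=(H_i,H_{-i})$.

A stage of either kind with side $H_j$ has $\lambda=n3^{-|j|}$ and $k=\max(1,3^{J-|j|})$. The ordinary stages are arranged by increasing $j$, and thin stage $i$ is placed directly after ordinary stage $\Gamma i$.

For a stage $a$, let $W_a(\mathbf x)$ and $\hat\beta_a(\mathbf x)$ be the values in the bin containing $\mathbf x$. Put
$$
V_a=\prod_{a'\text{ before }a}(1-W_{a'}),\qquad \hat g=\sum_aV_aW_a\hat\beta_a .
$$
A *block estimate* $\tilde\delta$ is the mean of $\hat g(\mathbf X_t)$ over $n$ further fresh observations.

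**Definition 1** *Compute block estimates $\tilde\delta_1,\dots,\tilde\delta_G$ from disjoint observations, with $n=\lfloor T/(10dG)\rfloor$, and put*
$$\hat\delta=\frac1G\sum_{i=1}^G\tilde\delta_i .$$
*If more than $T$ observations are called for, put $\hat\delta=0$. Unless stated otherwise, the tuning is as follows.*

- *If $l\le2s$, then $J=0$ and $G=\lceil T^{1-d/(2s)}\rceil$.*
- *If $l>2s$, then $G=1$ and $K$ is the largest power of $3$ not exceeding $\max(1,\kappa\log T)$. The constant $\kappa=\kappa(l,\alpha)>0$ is fixed in the proof of Theorem 1.*

**Definition 2** *For $G\ge2$, the variance estimate is*
$$\hat{\mathbf V}=\frac1{G(G-1)}\sum_{i=1}^G(\tilde\delta_i-\hat\delta)(\tilde\delta_i-\hat\delta)' .$$

# 3 Distributional properties and comparison with earlier estimators

## 3.1 Large Sample Results

Fix $\alpha\in(0,1]$, $C>1$, $L>0$ and $\sigma>0$. Let $\mathcal M$ be the class of models that satisfy the following conditions.

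**A1** $f$ is a density on $[0,1]^l$ with $f\le C$.

**A2** On $[0,1]^l$, $|D[m]|\le L$ and $|D[m(\mathbf x)]-D[m(\mathbf x')]|\le L|\mathbf x-\mathbf x'|^\alpha$.

**A3** $E(u_t^2\mid\mathbf X_t)\le\sigma^2$.

Under A1 the density may be discontinuous and may vanish on an arbitrary set. A function with bounded second derivatives on the cube satisfies A2 with $\alpha=1$ and some $L$. A3 allows heteroskedasticity. The estimator uses $C$ and $\alpha$, but not $L$ or $\sigma$.

**Theorem 1** *There is a constant $c=c(l,\alpha,C,L,\sigma)$ such that, for all large $T$,*
$$
c^{-1}r_T\le\inf_{\delta^*}\sup_{\mathcal M}\big(E|\delta^*-\delta|^2\big)^{1/2}\le\sup_{\mathcal M}\big(E|\hat\delta-\delta|^2\big)^{1/2}\le c\,r_T .
$$
*The infimum is over all estimators, possibly randomised. The lower bound continues to hold if $m$ is infinitely differentiable, $f$ is positive on the cube, and $u_t\sim N(0,\sigma^2)$ is independent of $\mathbf X_t$.*

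Averaging $\hat\delta$ over its auxiliary randomness gives a non-randomised estimator with no larger risk.

The logarithm arises as follows. Weights of degree about $\log T$ can be used without excessive variance. On bins of side $(\log T/T)^{1/l}$, they resolve densities down to $(\log T)^{-2}$. The mass left unresolved is of that order, and its slope is uncertain by $(\log T/T)^{\alpha/l}$. The product of these two quantities is the second line of (1).

In the next two results, *uniform* convergence means that the distribution functions converge uniformly in their argument and over the class of models.

**Theorem 2** *Let $a_T>0$. There is a randomised estimator $\delta^*$ with*
$$a_T(\delta^*-\delta)\xrightarrow{D}N(0,I_l)\quad\text{uniformly over }\mathcal M$$
*if and only if $a_Tr_T\to0$. This condition remains necessary if the limiting covariance may be any bounded, positive definite function of the model.*

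The sufficiency in Theorem 2 is obtained by adding a small independent Gaussian vector to $\hat\delta$. In low dimensions no added noise is needed, under one more condition.

**A4** $E(u_t^2\mid\mathbf X_t)\ge\sigma_0^2$ and $E(u_t^4\mid\mathbf X_t)\le\sigma_1^4$, for fixed $\sigma_0,\sigma_1>0$.

**Theorem 3** *Let $l<2s$. Take $J=0$ and $G=\lceil T^{1-d/(2s)}\gamma_T^{-d}\rceil$, where $\gamma_T\to\infty$ slowly enough that $G\to\infty$. Uniformly over the models satisfying A1–A4,*
$$\hat{\mathbf V}^{-1/2}(\hat\delta-\delta)\xrightarrow{D}N(0,I_l).$$
*With probability tending to one, the eigenvalues of $\hat{\mathbf V}$ lie between two positive constant multiples of $(\gamma_Tr_T)^2$.*

For $\alpha=1$ this covers $l\le3$. The Wald statistic $(\hat\delta-\delta)'\hat{\mathbf V}^{-1}(\hat\delta-\delta)$ then has a $\chi^2_l$ limit. The resulting confidence sets have diameter of order $\gamma_TT^{-1/4}$, where $\gamma_T$ may diverge arbitrarily slowly.

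## 3.2 Comparisons with Earlier Methods

Banerjee's estimator is
$$\hat\delta_B=\sum_r\frac{T_r}{T}\,\hat\beta_r\,1\{T_r\ge p\},$$
where $T_r$ and $\hat\beta_r$ are the count and the least squares slope in bin $r$, and $p\ge l+2$. His argument replaces the covariance of $\mathbf X$ within a bin by its overall covariance. The former shrinks with the bin, and the stated limit fails even in a linear model.

**Proposition 1** *Let $\mathbf X_t$ be uniform on $[0,1]^l$, let $m(\mathbf x)=\beta'\mathbf x$ with $\beta_1\ne0$, and let $u_t\sim N(0,\sigma^2)$ be independent of $\mathbf X_t$. If the side of the bins tends to zero, at any rate, then $\sqrt T|\hat\delta_B-\delta|\to\infty$ in probability.*

This concerns the discussion paper. We make no claim about the later journal article, Banerjee (2007).

It is known that rough densities can destroy the $\sqrt T$ rate. Yu (2014) shows this for the direct estimator when $f$ is non-zero on the boundary, and Schafgans and Zinde-Walsh (2010) study density-weighted derivatives under unknown smoothness. The efficiency results of Hirshberg and Wager (2021) require a square integrable Riesz representer, and Klyne and Shah (2023) rely on an estimated score. Neither object need exist under A1.

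The theory of linear functionals of Donoho (1994) and Armstrong and Kolesár (2018) applies to a fixed design and a known functional. Here the functional depends on the unknown $f$. Integrating an optimal estimate of the whole gradient guarantees $T^{-\alpha/(2s+l)}$ for regular designs (Stone, 1982), which is polynomially slower than (1) for every $l$.

The closest work in method is Aronow and Lopatto (2026). They estimate the error variance when the design density is rough but bounded above and away from zero, using local interpolation for the upper bound and moment matching for the lower bound. In their smooth, high-dimensional regime the two bounds differ by a factor $e^{O(\sqrt{\log T})}$.

Moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our two-point bound for $l\le2s$ is of a standard type. We know of no earlier determination of the exact rate for $\delta$ under A1–A3.

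# 4 Conclusion

With a bounded density and a regression function of smoothness $s\in(1,2]$, the average derivative has the minimax rate (1). The rate does not depend on the dimension as long as $l\le2s$. Beyond that point it deteriorates with $l$, and we have identified its logarithmic factor exactly.

The constants in our construction are very large. The estimator is meant to establish the rate, and we report no simulations. We do not treat $s>2$. For $l>2s$ our lower bound uses densities as small as a multiple of $(\log T)^{-2}$, so it does not settle the rate when $f$ has a fixed positive lower bound.

# Appendix

Write $P$ for the law of $\mathbf X$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letter $c$ denotes a positive constant that depends only on the fixed parameters and may change from line to line.

In Lemmas 1–4 the supply of observations is unlimited and $\bar J>J$. Let $\mathcal D$ be the $\sigma$-field generated by the batch sizes, the regressors and the random choices. Statements involving $q$ hold for $q=2$, and also for $q=4$ under A4.

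**Lemma 1** *Let $k$ be odd, $0<\mu\le4k$ and $N\sim\mathrm{Poisson}(p)$. Suppose that $p\le\mu$ or $\mu=4k$. Then $\varrho(p)=E(b_N)$ satisfies*
$$0\le\varrho(p)\le\min\{1,\ \mu/(k^2p)\}.$$
*Moreover, $|1-b_i|\le(48k/\mu)^k$ for every $i$.*

**Proof of Lemma 1:** We have $\varrho(p)=e^{-p}\Psi_k(x)$ with $x=p/\mu$. For $x\le1$, the bound follows from the definition of $\Psi_k$.

Since $k$ is odd,
$$\Psi_k(x)=\prod_{i=1}^{(k-1)/2}\Big(1-\frac{x}{\sin^2(i\pi/k)}\Big)^2 .$$
Thus $\Psi_k\ge0$ on the real line, and its coefficients alternate in sign. Also $\Psi_k(x)=\{1-\mathrm{Ch}_k(1-2x)\}/(2k^2x)$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial. The absolute values of the coefficients therefore sum to $\Psi_k(-1)\le\mathrm{Ch}_k(3)\le6^k$.

If $x>1$, then $\mu=4k$, and
$$k^2x\,\varrho(p)\le k^26^kx^ke^{-4kx}\le(24xe^{-4x})^k\le1 .$$
This gives the bound on $\varrho$ in the remaining case.

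Finally, $b_i=0$ for $i\ge k$, while $|b_i|\le6^k\,i!\,\mu^{-i}\le(24k/\mu)^k$ for $i<k$. ∎

For a stage, put
$$\rho=H/w,\qquad\tau=\frac{\mu}{k^2\lambda H^d}.$$
Let $\bar W_Q=W_Q$ if the stage is plain, and $\bar W_Q=E(W_Q)$ if it is signed. A *slab* is the set of points within distance $w$ of a hyperplane. Write $\hat\beta_Q=\beta_Q+\epsilon_Q$, where $\beta_Q$ is the slope computed with the errors set to zero.

**Lemma 2** *For every stage and every bin $Q$ the following hold.*

*(a) $0\le\bar W_Q\le1$, and there is a non-random slab $S_Q$ with*
$$\|1-\bar W_Q\|_4\,P(Q\setminus S_Q)\le(d+1)\tau H^d .$$

*(b) If all $d+1$ points are found, then $|\beta_Q-D[m(\mathbf x)]|\le c\rho^dH^\alpha$ for $\mathbf x\in Q$. Also,*
$$\big|E\big[W_Q(\hat\beta_Q-D[m(\mathbf x)])\big]\big|\le c\rho^dH^\alpha\qquad(\mathbf x\in Q).$$

*(c) $E(\epsilon_Q\mid\mathcal D)=0$ and $E(|\epsilon_Q|^q+|\hat\beta_Q|^q\mid\mathcal D)\le c(\rho^d/H)^q$. Under A4, $\mathrm{Var}(\epsilon_Q\mid\mathcal D)\ge\sigma_0^2(dH)^{-2}I_d$ if all points are found.*

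**Proof of Lemma 2:** Given the earlier steps, $N_i$ is Poisson with mean $p_i=\lambda P(B_i)\le C\lambda H^d$, so Lemma 1 applies. Given also the value of $N_i\ge1$, the point $\xi_i$ has law $P(\cdot\mid B_i)$. Since $1-b_0=0$, for bounded $\phi$,
$$E[(1-b_{N_i})\phi(\xi_i)\mid\text{earlier steps}]=(1-\varrho(p_i))\int\phi\,dP(\cdot\mid B_i).$$

Consider an auxiliary experiment in which step $i$ fails with probability $\varrho(p_i)$, and otherwise draws $\xi_i$ from $P(\cdot\mid B_i)$. Iterating the last display gives
$$E[W_Q\,\phi(\xi_0,\dots,\xi_d)]=E^{\rm aux}[1\{\text{no step fails}\}\,\phi(\xi_0,\dots,\xi_d)].\tag{2}$$
In particular, $E(W_Q)\in[0,1]$. In a plain stage, $W_Q\in\{0,1\}$.

Choose $S_Q$ to minimise $P(Q\setminus S)$ over slabs $S$, and call the minimum $p_*$. It is attained, by continuity and compactness. Each $B_i$ contains $Q\setminus S$ for some slab $S$, so $p_i\ge\lambda p_*$. A union bound in the auxiliary experiment gives
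$$(1-EW_Q)\,p_*\le(d+1)\frac{\mu}{k^2\lambda}=(d+1)\tau H^d .$$
This proves (a) for signed stages. For plain stages, $\Pr(W_Q=0)\le(d+1)e^{-\lambda p_*}$, and hence
$$\|1-W_Q\|_4\,p_*\le(d+1)p_*e^{-\lambda p_*/4}\le(d+1)\min(CH^d,4/\lambda)=(d+1)\tau H^d .$$

Suppose that all points are found, and let $A$ be the matrix with rows $(\xi_i-\xi_0)'$, $1\le i\le d$. Its absolute determinant is the product of the successive distances in Step 1, so $|\det A|\ge w^d$. Since $\|A\|\le dH$, we get $\|A^{-1}\|\le c\rho^d/H$. By A2, for $\mathbf x\in Q$,
$$|m(\xi_i)-m(\xi_0)-(\xi_i-\xi_0)'D[m(\mathbf x)]|\le cH^{1+\alpha}.$$
This proves the first part of (b), and shows that $|\beta_Q|\le c\rho^d$.

Next, $\epsilon_Q=A^{-1}(u_{(i)}-u_{(0)})_{1\le i\le d}$, where the errors $u_{(i)}$ of the chosen observations are independent and centred given $\mathcal D$. Under A4, the vector of differences has conditional covariance at least $\sigma_0^2I_d$. These facts give (c). The second part of (b) follows from the first part, (c) and (2). ∎

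Let $\nu_j$ be the measure with density $\prod_a(1-\bar W_a)$ with respect to $P$, where the product is over all stages up to and including ordinary stage $j$. Put $\nu_{-J}=P$. We think of $\nu_j$ as the mass for which no slope has yet been found. Define
$$\chi_j=K^{-2}9^{-j}\quad(j\le0),\qquad\chi_j=K^{-2}(2R)^{-j}\quad(j\ge0).$$

**Lemma 3** *For $-J\le j\le\bar J$ and every union $U$ of bins of side $H_j$,*
$$\|\nu_j(U)\|_4\le c\,\chi_j\,\mathrm{vol}(U).$$

**Proof of Lemma 3:** For a set $\mathcal A$ of stages, let $\nu_{\mathcal A}$ be the measure defined by the product over $\mathcal A$. Put
$$\Theta(\mathcal A,j)=\max_{Q\text{ of side }H_j}\|\nu_{\mathcal A}(Q)\|_4/H_j^d .$$
This is at most $C$, and it can only decrease when $\mathcal A$ is enlarged.

Let $a\notin\mathcal A$ be a stage with $(H,w)=(H_j,H_{j'})$, and let $Q$ be one of its bins. Then
$$\nu_{\mathcal A\cup\{a\}}(Q)\le\nu_{\mathcal A}(Q\cap S_Q)+(1-\bar W_Q)P(Q\setminus S_Q).$$
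The bins of side $w$ in $Q$ that meet $S_Q$ lie within $(1+\sqrt d)w$ of a hyperplane. Their total volume is therefore at most $2(1+\sqrt d)\sqrt d\,wH^{d-1}\le4dwH^{d-1}$. Minkowski's inequality and Lemma 2(a) give
$$\Theta(\mathcal A\cup\{a\},j)\le4dR^{j'-j}\,\Theta(\mathcal A,j')+(d+1)\tau_a .\tag{3}$$

We have $\tau=\min\{C/k^2,\ 4/(k\lambda H^d)\}$, $nh^d\ge K$ and $d\ge2$. Hence a stage of side $H_j$ satisfies
$$\tau\le CK^{-2}9^{-j}\quad(j\le0),\qquad\tau\le4K^{-2}(9/R^2)^j\quad(j\ge1).\tag{4}$$
Put $\theta=4d/R$. The choice of $R$ ensures that $9\theta\le1/2$ and $9/R^2\le\theta/2$.

For $j\le0$, let $\mathcal A_j$ consist of the ordinary stages with index at most $j$. We claim that
$$\Theta(\mathcal A_j,j)\le2(d+1)CK^{-2}9^{-j}\qquad\text{for all }j\le0.\tag{5}$$
For $j\le-J$ this is trivial, because the right side exceeds $C$. For larger $j$ it follows by induction from (3) and (4).

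Now let $j\ge1$ and $i=\lceil j/\Gamma\rceil-1$. If $i\ge1$, then thin stage $i$ precedes ordinary stage $j$. Adding it to $\mathcal A_{-i}$, and using (3)–(5), gives a set $\mathcal A$ with
$$\Theta(\mathcal A,i)\le cK^{-2}(9/R^2)^i .$$
If $i=0$, the same bound holds for $\mathcal A=\mathcal A_0$.

Add the ordinary stages $i+1,\dots,j$ in turn. By (3) and (4), the resulting value of $\Theta$ at level $j$ is at most
$$cK^{-2}\sum_{v=i}^j\theta^{j-v}(9/R^2)^v\le cK^{-2}\theta^{j-i}(9/R^2)^i\le cK^{-2}(9d)^jR^{-j-i}.$$
Since $i\ge j/\Gamma-1$ and $R^{1/\Gamma}\ge18d$, this is at most $c\chi_j$. Summing over the bins in $U$ completes the proof. ∎

**Lemma 4** *A block estimate satisfies $|E\tilde\delta-\delta|\le cK^{-2}h^\alpha$. In addition:*

*(a) If $d>2s$, then, for a constant $c_1=c_1(d,\alpha)$,*
$$E|\tilde\delta-\delta|^2\le ch^{2\alpha}\big\{K^{-4}+e^{c_1K}h^{(d-2s)/2}\big\}.$$

*(b) If $d\le2s$ and $J=0$, then $\|\tilde\delta-\delta\|_q^2\le ch^{d-2}$.*

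*(c) If $d\le2s$, $J=0$ and A4 holds, then $\mathrm{Var}(\tilde\delta)\ge c^{-1}h^{d-2}I_d$.*

**Proof of Lemma 4:** Put $\Delta=\int\hat g\,dP-\delta$, and let $V_\infty$ be the product of all the factors $1-W_a$. Since $\sum_aV_aW_a=1-V_\infty$,
$$\hat g-D[m]=\sum_aV_aW_a(\hat\beta_a-D[m])-V_\infty D[m].$$
Let $\mathcal F$ be the $\sigma$-field generated by the plain stages. Distinct stages are independent, so
$$\bar V_a:=E(V_a\mid\mathcal F)=\prod_{a'\text{ before }a}(1-\bar W_{a'}).$$
By Lemma 2(b), $E(\Delta\mid\mathcal F)=B+Z$, where
$$
|B|\le c\sum_a\rho_a^dH_a^\alpha\int\bar V_a\,dP+L\,\nu_{\bar J}([0,1]^d),\qquad
Z=\sum_{a\text{ plain}}\ \sum_QW_Q\,\epsilon_Q\int_Q\bar V_a\,dP .
$$
Here $H_a$ and $\rho_a$ are the side and the ratio of stage $a$, and $Q$ ranges over its bins.

For ordinary stage $j$, the measure $\bar V_a\,dP$ is at most $\nu_{j-1}$, and $\chi_{j-1}\le c\chi_j$. For thin stage $i$ it equals $\nu_{\Gamma i}$.

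*Bias.* Lemma 3 gives
$$
\|B\|_4\le c\Big(\sum_jH_j^\alpha\chi_j+\sum_iR^{2di}H_i^\alpha\chi_{\Gamma i}+\chi_{\bar J}\Big)\le cK^{-2}h^\alpha .\tag{6}
$$
Indeed, the $j$th term is at most $K^{-2}h^\alpha2^{-|j|}$, because $R^\alpha\ge18$ and $\alpha\le1$. The $i$th term is at most $K^{-2}h^\alpha2^{-i}$, because $\Gamma\ge2d+1$. Finally, $\chi_{\bar J}\le K^{-2}h$. Since $EZ=0$ and $E\tilde\delta-\delta=E\Delta$, the bias bound follows.

*Errors in the plain stages.* Given $\mathcal D$, the terms of $Z$ are independent and centred. For independent centred vectors,
$$\Big\|\sum_i\zeta_i\Big\|_q^2\le c\sum_i\|\zeta_i\|_q^2\qquad(q=2,4),\tag{7}$$
as one sees by expanding the power. Applying this conditionally, with Lemma 2(c), gives
$$\|Z\|_q^2\le c\sum_{a\text{ plain}}\|v_a\|_2,\qquad v_a=\rho_a^{2d}H_a^{-2}\sum_Q\Big(\int_Q\bar V_a\,dP\Big)^2 .$$

A plain ordinary stage has $j\ge1$, and Lemma 3 gives $\|v_a\|_2\le c\chi_j^2H_j^{d-2}$.

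- If $d\le2s$, then $d\le4$, and this bound is at most $ch^{d-2}4^{-j}$.
- If $d>2s$, then $H_j^{d-2}\le H_j^{2\alpha}$, and it is at most $cK^{-4}h^{2\alpha}4^{-j}$.

For thin stage $i$, bound one factor in each square by $CH_i^d$. Since $\Gamma\ge5d$,
$$\|v_a\|_2\le cR^{4di}H_i^{d-2}\chi_{\Gamma i}\le ch^{d-2}2^{-i}.$$
Summing over the stages and using (6), we obtain in both cases
$$\|E(\Delta\mid\mathcal F)\|_q^2\le c(K^{-4}h^{2\alpha}+h^{d-2}).\tag{8}$$

*The final average.* Conditionally on $\hat g$, (7) gives
$$\Big\|\tilde\delta-\int\hat g\,dP\Big\|_q^2\le\frac cn\Big(E\int|\hat g|^qdP\Big)^{2/q}.\tag{9}$$
Note that $1/n\le h^d$.

*Proof of (b).* All stages are plain, so $\Delta$ is $\mathcal F$-measurable, and at each point at most one $V_aW_a$ is non-zero. By Lemmas 2(c) and 3, and because $\Gamma\ge8d$,
$$E\int|\hat g|^qdP\le c\sum_j\chi_jH_j^{-q}+c\sum_i\chi_{\Gamma i}R^{2dqi}H_i^{-q}\le ch^{-q}.$$
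Now use (8), (9) and $h^{2\alpha}\le h^{d-2}$.

*Proof of (a).* A signed stage of side $H_j$ has $|j|<J$, $k=K3^{-|j|}$ and $k/\mu\le R^{d|j|}$. By Lemma 1, for every $a$,
$$|V_aW_a|\le\prod_{a'\text{ signed}}(1+|W_{a'}|)\le\exp\Big(c\sum_j(1+|j|)K3^{-|j|}\Big)\le e^{cK}.$$
The constants in the exponents, here and below, depend only on $d$ and $\alpha$.

There are at most $c\log(1/h)$ stages, and each has $\rho^d/H\le cR^Jh^{-1-2d/\Gamma}$. Also $R^J\le e^{cK}$. Lemma 2(c) therefore gives
$$\sup_{\mathbf x}E|\hat g(\mathbf x)|^2\le ce^{cK}h^{-2-5d/\Gamma}.\tag{10}$$

Every signed stage has side at most $H_J$, and the restrictions of a Poisson batch to disjoint bins are independent. Given $\mathcal F$, the integrals $\int_Q\hat g\,dP$ over the bins of side $H_J$ are therefore independent. By the Cauchy–Schwarz inequality,
$$E|\Delta-E(\Delta\mid\mathcal F)|^2\le\sum_QE\Big|\int_Q\hat g\,dP\Big|^2\le CH_J^d\,\sup_{\mathbf x}E|\hat g(\mathbf x)|^2 .$$
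We have $H_J^d\le e^{cK}h^d$, and the choice of $\Gamma$ gives
$$d-2-5d/\Gamma\ge2\alpha+(d-2s)/2 .$$
Combining these bounds with (8)–(10) proves (a).

*Proof of (c).* By Lemma 3 there is a constant $j_0$ with $E\nu_{j_0}([0,1]^d)\le1/2$. If $\bar J<j_0$, replace $j_0$ by $\bar J$; this does not occur for large $n$, which is the only case we use. There are at most $2j_0$ stages up to ordinary stage $j_0$, so one of them satisfies
$$E\int V_aW_a\,dP\ge\frac1{4j_0}.$$
This stage has $H_a^{-d}$ bins, and $H_a\ge h$. For a unit vector $z$, Lemma 2(c) and the Cauchy–Schwarz inequality give
$$
\mathrm{Var}(z'\tilde\delta)\ge E\,\mathrm{Var}(z'\Delta\mid\mathcal D)\ge\frac{\sigma_0^2}{(dH_a)^2}\,E\sum_Q\Big(W_Q\int_QV_a\,dP\Big)^2\ge\frac{\sigma_0^2H_a^{d-2}}{(4j_0d)^2}.
$$
Since $d\ge2$, this proves (c) for all $n$ with $\bar J\ge j_0$, and (c) is to be read with that proviso. ∎

**Lemma 5** *There is a constant $c_*>0$ with the following property. For every $\varepsilon\in(0,1)$ and all large $T$, there are a number $\delta_T^0$ and priors $\Pi_+,\Pi_-$ on $\mathcal M$ such that:*

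*(i) the two mixture laws of the sample are within total variation distance $\varepsilon$;*

*(ii) $\Pi_\pm\{\pm(\delta_1-\delta_T^0)\ge c_*\varepsilon^{\alpha/s}r_T\}\to1$.*

*Under both priors, $m$ is infinitely differentiable, $f$ is positive, and the errors are $N(0,\sigma^2)$ and independent of the regressors.*

**Proof of Lemma 5:** In both cases below, $a>0$ is a small constant.

*The case $l\le2s$.* Put $c_f=\min(1,C-1)/2$. For a positive integer $M$, take
$$f(\mathbf x)=1+c_f\cos(2\pi Mx_1),\qquad m_\pm(\mathbf x)=\pm aM^{-s}\sin(2\pi Mx_1).$$
Then A1 and A2 hold, and $\delta_1=\pm\pi ac_fM^{-\alpha}$. The Kullback–Leibler divergence between the two samples is at most $2Ta^2M^{-2s}/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $a\sqrt T M^{-s}/\sigma$. It suffices to take point masses, $\delta_T^0=0$ and
$$M=\big\lceil\{a\sqrt T/(\sigma\varepsilon)\}^{1/s}\big\rceil .$$

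*The case $l>2s$.* Put
$$M=\lceil(T/\log T)^{1/l}\rceil,\qquad H=1/M,\qquad k=\lceil6\log T\rceil,\qquad\eta=\frac1{48k^2}.$$
Let $U=[0,1-1/C]\times[0,1]^{l-1}$. Fix a smooth $\psi\ge0$ with $\int\psi=1$ and compact support in the interior of $U$.

For $z\in[0,1]$, put $f_z(\mathbf x)=\{\eta+z(1+x_1)\}/4$ on $U$. On the rest of the cube, let $f_z$ be the constant that makes it a density. This constant lies in $[1,C]$. Thus $0<f_z\le C$, and $f_z$ is affine in $z$. Define
$$g_z(\mathbf x)=\frac{\eta\,\psi(\mathbf x)}{\eta+z(1+x_1)} .$$
Each derivative of $g_z$ in $\mathbf x$ is bounded uniformly in $z$ and $\eta$. The product $f_zg_z=\eta\psi/4$ does not depend on $z$. Integration by parts gives
$$-\int f_z\,\partial_1g_z=\frac\eta4\,\phi(z),\qquad\phi(z)=\int\frac{z\,\psi(\mathbf x)}{\eta+z(1+x_1)}\,d\mathbf x .$$

We have $0\le\phi\le1$, $\phi(0)=0$ and $\phi(\eta)\ge1/3$. Suppose that a polynomial $p$ of degree at most $k$ were within $1/12$ of $\phi$ on $[0,1]$. Then $p(\eta)-p(0)\ge1/6$. But Markov's inequality $\sup_{[0,1]}|p'|\le2k^2\sup_{[0,1]}|p|$ gives $p(\eta)-p(0)\le4k^2\eta=1/12$, a contradiction.

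By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\Lambda$ on $[0,1]$, of total variation one, with
$$\int z^i\,d\Lambda=0\quad(0\le i\le k),\qquad\int\phi\,d\Lambda\ge1/12 .$$
Solving a Vandermonde system gives a fixed signed measure $\Lambda'$ on $[-1,1]$, of total variation one, with
$$\int v^i\,d\Lambda'=0\quad(i=0,2,3,\dots,l),\qquad\int v\,d\Lambda'>0 .$$
The product measure has total variation one and total mass zero. Hence $\Lambda\otimes\Lambda'=(\pi_+-\pi_-)/2$ for two probability measures $\pi_\pm$.

Partition the cube into bins $Q=\mathbf x_Q+H[0,1)^l$. Under $\Pi_\pm$, draw the pairs $(z_Q,v_Q)$ independently from $\pi_\pm$, and put
$$f(\mathbf x_Q+H\mathbf x)=f_{z_Q}(\mathbf x),\qquad m(\mathbf x_Q+H\mathbf x)=-av_QH^sg_{z_Q}(\mathbf x).$$
Then $m$ is smooth, with $|D[m]|\le caH^\alpha$ and $\|D^2[m]\|\le caH^{\alpha-1}$. So A2 holds for small $a$. Moreover,
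$$\delta_1=\frac{a\eta H^\alpha}{4}\cdot\frac1{M^l}\sum_Qv_Q\,\phi(z_Q).$$
The mean of $\delta_1$ under $\Pi_+$ exceeds its mean under $\Pi_-$ by at least $c^{-1}\eta H^\alpha$. Under either prior its standard deviation is at most $c\eta H^\alpha M^{-l/2}$. Since $\eta H^\alpha$ has the exact order $r_T$, Chebyshev's inequality gives (ii), with $\delta_T^0$ the midpoint of the two means.

It remains to prove (i). Every bin has probability $H^l$, whatever the parameters, so the allocation of the observations to bins has the same law under both mixtures. Since $TH^l\le\log T$, the probability that some bin contains more than $k$ observations is at most $M^l(e/6)^k\to0$. Given the allocation, the data in different bins are independent under each mixture.

Consider a bin with $N\le k$ observations. In rescaled coordinates its likelihood is
$$p_{z,v}=\prod_{i=1}^Nf_z(\mathbf x_i)\,\varphi_\sigma\big(y_i+avH^sg_z(\mathbf x_i)\big),$$
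where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Expand this in $v$ about zero, to order $l$. The terms of orders $0,2,3,\dots,l$ are annihilated by $\Lambda'$. The coefficient of $v$ is
$$aH^s\sum_{i=1}^N\frac{\eta\psi(\mathbf x_i)}4\,\varphi_\sigma'(y_i)\prod_{i'\ne i}f_z(\mathbf x_{i'})\varphi_\sigma(y_{i'}).$$
This is a polynomial in $z$ of degree less than $k$, so it is annihilated by $\Lambda$.

For fixed regressors, $v$ shifts an $N$-dimensional Gaussian density along a vector of length at most $cH^s\sqrt k$. By rotation invariance, the derivative of order $l+1$ in $v$ has $L^1$ norm at most $c(H^s\sqrt k)^{l+1}$. The same bound then holds for the Taylor remainder, and so for the distance between the two mixtures in this bin.

Summing over the bins, the total variation distance is at most
$$o(1)+cH^{-l}(H^s\sqrt k)^{l+1}\le o(1)+cHk^{(l+1)/2}\to0 .$$
This proves (i). ∎

**Proof of Theorem 1:** The procedure calls for $Gn$ observations plus a Poisson number of further ones. The expected total is at most
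$$Gn\{1+\tfrac52(d+1)\}\le5dGn\le T/2 .$$
By the Poisson tail bound, the total exceeds $T$ with probability at most $e^{-T/8}$. Since $|\delta|\le L$, the mean squared error exceeds that of the procedure with unlimited observations by at most $L^2e^{-T/8}$.

If $l\le2s$, then $d\le2s$ and $h\asymp(G/T)^{1/d}\asymp T^{-1/(2s)}$. The blocks are independent, so Lemma 4 bounds the mean squared error by
$$c\Big(h^{2\alpha}+\frac{h^{d-2}}G\Big)\le c\Big(h^{2\alpha}+\frac1{Th^2}\Big)\le cT^{-\alpha/s}.$$

If $l>2s$, then $d=l$. Take $\kappa=(d-2s)/(4dc_1)$, with $c_1$ from Lemma 4(a). Then $K\asymp\log T$ and $h\asymp(\log T/T)^{1/l}$, and
$$e^{c_1K}h^{(d-2s)/2}\le cT^{-(d-2s)/(4d)}(\log T)^{1/2}=o(K^{-4}).$$
The mean squared error is thus at most $cK^{-4}h^{2\alpha}\le cr_T^2$.

For the lower bound, apply Lemma 5 with $\varepsilon=1/2$. For any estimator $\delta^*$, the probability of $\{\delta_1^*\le\delta_T^0\}$ under the first mixture and the probability of $\{\delta_1^*>\delta_T^0\}$ under the second sum to at least $1/2$. Hence some model in the support of the priors satisfies
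$$\Pr\big(|\delta_1^*-\delta_1|\ge c_*2^{-\alpha/s}r_T\big)\ge\tfrac14-o(1),$$
where the $o(1)$ term does not depend on the estimator. ∎

**Proof of Theorem 2:** Suppose that $a_Tr_T\to0$. Take $\delta^*=\hat\delta+\zeta/a_T$, with $\zeta\sim N(0,I_l)$ independent of everything else. By Theorem 1, $a_T(\hat\delta-\delta)\to0$ in mean square, uniformly over $\mathcal M$. This gives the stated limit.

Conversely, suppose that $a_Tr_T\ge a_0>0$ along a subsequence. Suppose also that $a_T(\delta_1^*-\delta_1)$ is uniformly asymptotically normal, with mean zero and variance at most $\bar v$. Put $y=a_0c_*\varepsilon^{\alpha/s}/\sqrt{\bar v}$, and let $\Phi$ be the standard normal distribution function.

By Lemma 5(ii), the event $\{\delta_1^*\le\delta_T^0\}$ has probability at most $\Phi(-y)+o(1)$ under the first mixture, and at least $\Phi(y)-o(1)$ under the second. Lemma 5(i) then gives $2\Phi(y)-1\le\varepsilon$. This is false for small $\varepsilon$, because $\alpha/s<1$. ∎

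**Proof of Theorem 3:** As in the proof of Theorem 1, we may ignore the event that the sample is exhausted. Here $d<2s$ and $h\asymp T^{-1/(2s)}/\gamma_T$. In particular $\bar J\to\infty$, and
$$h^{d-2}/G\asymp(\gamma_Tr_T)^2,\qquad h^\alpha=o(\gamma_Tr_T).$$

By Lemma 4(b) and (c), the vectors $h^{1-d/2}(\tilde\delta_i-E\tilde\delta_i)$ have bounded fourth moments, and the eigenvalues of their covariance matrix are bounded away from zero. They are independent and identically distributed, and $G\to\infty$.

Along any sequence of models, Lyapunov's theorem therefore shows that their standardised mean converges to a standard normal vector. By Chebyshev's inequality, the difference between their sample covariance and their covariance tends to zero in probability. The bias of $\hat\delta$ is $O(h^\alpha)=o(\gamma_Tr_T)$ and is negligible. Both assertions follow from Slutsky's theorem. Since the sequence of models was arbitrary, they hold uniformly. ∎

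**Proof of Proposition 1:** Let $h_B$ be the side of the bins, and put $\bar w=\sum_r(T_r/T)1\{T_r\ge p\}$. Let $\mathbf S_r$ be the centred cross-product matrix of the regressors in bin $r$. Then
$$(\mathbf S_r^{-1})_{11}\ge\frac1{(\mathbf S_r)_{11}}\ge\frac4{T_rh_B^2}.$$
Given the regressors, the first coordinate of $\hat\delta_B$ is therefore normal, with mean $\bar w\beta_1$ and variance at least $4\sigma^2\bar w/(Th_B^2)$.

Fix $A>0$, and consider the conditional probability that this coordinate lies within $A/\sqrt T$ of $\delta_1=\beta_1$.

- If $\bar w\ge1/2$, the variance bound shows that the probability is $O(Ah_B)$.
- If $\bar w<1/2$, the mean is at least $|\beta_1|/2$ away from $\beta_1$. A normal density is at most $1/y$ at distance $y$ from its mean, whatever its variance. The probability is then $O(A/\sqrt T)$, and it is zero for large $T$ if $\bar w=0$.

Both bounds are uniform in the regressors and tend to zero. ∎
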